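# A Short Proof of the Approximation Guarantee for Online Clustering with Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choromanska and Monteleoni showed that online algorithms which average $b$-approximate batch $k$-means algorithms, run on a sliding window of length $W$, have cumulative loss at most $\frac{bW}{4R^2}OPT_T$ plus a regret term. Here $R$ bounds the norms of the points, and $OPT_T$ is the optimal $k$-means cost of the whole stream. We give a short, self-contained proof, based on comparing every window with one fixed optimal clustering. When all experts are $b$-approximate, the proof uses no regret analysis, applies to arbitrary weights, and removes the regret term. When only one expert, or one sequence of experts, is $b$-approximate, a standard potential argument gives the original regret terms with the same constants.

## 1 Introduction

An online clustering algorithm must assign a center to each point as it arrives, yet we would like to compare it with the best clustering of the entire stream. The Online Clustering with Experts (OCE) algorithms of Choromanska and Monteleoni [5] admit such a comparison. They run $n$ batch clustering algorithms, called experts, on the last $W$ points, and output a weighted average of the centers that the experts assign to the newest point.

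The main result of [5] is an approximation guarantee for this family. With $b$-approximate experts,

$$L_T(\texttt{alg})\le \frac{bW}{4R^2}OPT_T+\Delta, \tag{1}$$

where $\Delta\ge0$ depends on the rule for updating the weights. The analysis in the appendix of [5] gives the following values. The notation is defined in Sections 2–4 and Appendix B.

| Update rule | $\Delta$ |
|---|---|
| Static-Expert | $2\log n$ |
| Fixed-Share, against $s$ switches | $2\log n+2s\log(n-1)+2(T-1)\big(H(\alpha')+D(\alpha'\Vert\alpha)\big)$ |
| Transition matrix $\Theta$ | $2(T-1)\sum_i\rho_i^*D(\Theta_i^*\Vert\Theta_i)$ |
| Learn-$\alpha$ | $2(T-1)\min_jD(\alpha^*\Vert\alpha_j)+2\log m$ |

The first two bounds need the approximation property only for the expert, or sequence of experts, used in the comparison. The last two rest on [5, Lemma 13], which uses it for every expert.

We prove all four bounds, using two simplifications. First, an optimal clustering of the stream is a feasible clustering of every window. This reduces the clustering part of the proof to a single line of inequalities, valid even if the expert changes at every step. Second, an average of centers is no farther from a point than the farthest of those centers. Applying the first observation to the *worst* expert at each step therefore proves (1) with $\Delta=0$, whenever all experts are $b$-approximate. The update rule has to be analyzed only when some experts have no guarantee.

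### 1.1 Related Work

The closest work is the original proof [5]. It shows that the optimal $k$-means cost is superadditive, arranges the windows into $W$ shifted partitions of the stream, and sums over these partitions. Its Fixed-Share and general-$\Theta$ guarantees need a version of this argument for changing experts, which is asserted in [5, Appendix B.7] with the proof omitted. The regret terms come from a hidden Markov model, empirical transition frequencies, and the bounds of Monteleoni and Jaakkola [11] relative to the best transition matrix in hindsight. Our proof of (1) needs no superadditivity lemma, no partitions, and none of this probabilistic machinery.

The worst expert already appears in the proof of [5, Lemma 13], where it bounds the log-loss of the hindsight-optimal algorithm. The authors note that this step holds for any weights. We apply the same idea directly to the output of the algorithm being run, which makes the comparison algorithm unnecessary.

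The potential argument in Theorem 1 is classical, and we claim no novelty for it. It goes back to Littlestone and Warmuth [10], and to Herbster and Warmuth [7] and Vovk [12] for changing experts. The use of concavity to analyze averaged predictions follows Kivinen and Warmuth [8]. See [3, 4] for general treatments.

Later work on online $k$-means studies other models. In [9] the algorithm may open more than $k$ clusters, and in [2, 6] it must choose its centers before seeing the next point. We know of no later simplification of the proof of (1).

## 2 Preliminaries

### 2.1 The $k$-means objective

Let $x_1,\dots,x_T\in\mathbb R^d$ be the stream.

**Definition 1.** For $S\subseteq\{1,\dots,T\}$ and a finite nonempty set $C\subset\mathbb R^d$, let

$$\Phi_S(C)=\sum_{u\in S}\min_{c\in C}\|x_u-c\|^2,\qquad OPT(S)=\min_{1\le|C|\le k}\Phi_S(C).$$

We write $OPT_T=OPT(\{1,\dots,T\})$.

At time $t$ the window is $W_t=\{\max(1,t-W+1),\dots,t\}$, and expert $i\in\{1,\dots,n\}$ returns a finite nonempty set of centers $C_t^i$.

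**Definition 2.** Expert $i$ is *$b$-approximate at time $t$* if $\Phi_{W_t}(C_t^i)\le b\cdot OPT(W_t)$. It is *$b$-approximate* if this holds for all $t$.

As in the proofs of [5], this is a condition on the centers actually returned. We do not restrict $|C_t^i|$, so experts may use more than $k$ centers, as $k$-means# does [1].

### 2.2 Notation and assumptions

Let $c_t^i$ be a center in $C_t^i$ nearest to $x_t$. Following [5], we assume $\|x_t\|\le R$ and $\|c_t^i\|\le R$. Logarithms are natural, $H$ is the binary entropy, $D$ is the relative entropy, and $\log(1/0)=+\infty$.

**Definition 3.** The loss of a center $c$ on a point $x$ is $L(x,c)=\|x-c\|^2/(4R^2)$. We abbreviate $L(i,t)=L(x_t,c_t^i)$.

## 3 Online Clustering with Experts

We recall the algorithms of [5]. Each maintains a probability vector $p_t$ over the experts and outputs

$$\texttt{clust}(t)=\sum_{i=1}^np_t(i)\,c_t^i.$$

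Its cumulative loss and cumulative log-loss are

$$L_T(\texttt{alg})=\sum_{t=1}^TL(x_t,\texttt{clust}(t)),\qquad L_T^{\log}(\texttt{alg})=-\sum_{t=1}^T\log\sum_{i=1}^np_t(i)e^{-\frac12L(i,t)}.$$

**Share algorithms.** Given a row-stochastic matrix $\Theta=(\theta_{ij})$, set $w_1(i)=1$ and

$$w_{t+1}(j)=\sum_{i=1}^nw_t(i)\,e^{-\frac12L(i,t)}\,\theta_{ij},\qquad Z_t=\sum_{i=1}^nw_t(i),\qquad p_t(i)=\frac{w_t(i)}{Z_t}. \tag{2}$$

*Static-Expert* takes $\Theta$ to be the identity. *Fixed-Share*, for $n\ge2$ and $\alpha\in[0,1]$, takes $\theta_{ii}=1-\alpha$ and $\theta_{ij}=\alpha/(n-1)$ for $j\ne i$. We write $L_T^{\log}(\Theta)$ and $L_T^{\log}(\alpha)$ for the log-loss with a given parameter.

**Learn-$\alpha$.** This algorithm runs Fixed-Share with each of $\alpha_1,\dots,\alpha_m$. Its vector $p_t$ is the average of their $m$ probability vectors, with coefficients proportional to $e^{-L_{t-1}^{\log}(\alpha_j)}$.

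## 4 Performance Guarantees

We state a regret bound and then the approximation guarantees. The proofs are in Appendix A and use no outside result beyond Jensen's inequality.

### 4.1 Regret bounds

**Theorem 1.** *For the share algorithm with matrix $\Theta$, and any sequence of experts $i_1,\dots,i_T$,*

$$L_T(\texttt{alg})\le 2L_T^{\log}(\texttt{alg})\le\sum_{t=1}^TL(i_t,t)+2\log n+2\sum_{t=1}^{T-1}\log\frac1{\theta_{i_ti_{t+1}}}.$$

*The first inequality holds term by term, for arbitrary probability vectors $p_t$.*

### 4.2 Approximation guarantees

The following lemma is the only fact about clustering that we need.

**Lemma 1.** *If expert $i_t$ is $b$-approximate at time $t$, for each $t$, then*

$$\sum_{t=1}^TL(i_t,t)\le\frac{bW}{4R^2}OPT_T.$$

**Theorem 2 (Main theorem).**

*(a) If all experts are $b$-approximate, then for arbitrary probability vectors $p_1,\dots,p_T$, both $L_T(\texttt{alg})$ and $2L_T^{\log}(\texttt{alg})$ are at most*

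$$\frac{bW}{4R^2}OPT_T.$$

*(b) If expert $i_t$ is $b$-approximate at time $t$, for each $t$, then the share algorithm with matrix $\Theta$ satisfies*

$$L_T(\texttt{alg})\le\frac{bW}{4R^2}OPT_T+2\log n+2\sum_{t=1}^{T-1}\log\frac1{\theta_{i_ti_{t+1}}}.$$

**Corollary 1.** *The guarantee (1) holds, with the values of $\Delta$ in Section 1:*

1. *for Static-Expert, if at least one expert is $b$-approximate;*
2. *for Fixed-Share, if some sequence as in Theorem 2(b) has $s$ switches, where $T\ge2$ and $\alpha'=s/(T-1)$;*
3. *for all four update rules, and even with $\Delta=0$, if all experts are $b$-approximate.*

Some additive term is necessary in part (b). Take $T=1$, $n=2$ and $\|x_1\|=R$, and let the experts return $\{x_1\}$ and $\{-x_1\}$. The first expert is optimal and $OPT_1=0$, but $L_1(\texttt{alg})=1/4$.

## A Proofs

### A.1 Proof of Theorem 1

*Proof.* Fix $t$, and put $r_i=\|x_t-c_t^i\|/(2R)\in[0,1]$ and $r=\|x_t-\texttt{clust}(t)\|/(2R)$. The triangle inequality gives $r\le\sum_ip_t(i)r_i$. The function $f(z)=e^{-z^2/2}$ is decreasing on $[0,1]$, and it is concave there because $f''(z)=(z^2-1)f(z)$. Hence

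$$\sum_ip_t(i)e^{-\frac12L(i,t)}=\sum_ip_t(i)f(r_i)\le f\Big(\sum_ip_t(i)r_i\Big)\le f(r)=e^{-\frac12L(x_t,\texttt{clust}(t))}.$$

Applying $-2\log$ and summing over $t$ proves the first inequality.

Since the rows of $\Theta$ sum to one, (2) gives $Z_{t+1}/Z_t=\sum_ip_t(i)e^{-\frac12L(i,t)}$, with $Z_1=n$. Keeping only the summand $i=i_t$ at each step, we obtain

$$n\,e^{-L_T^{\log}(\texttt{alg})}=Z_{T+1}\ge w_T(i_T)\,e^{-\frac12L(i_T,T)}\ge\prod_{t=1}^Te^{-\frac12L(i_t,t)}\prod_{t=1}^{T-1}\theta_{i_ti_{t+1}}.$$

Applying $-2\log$ proves the second inequality. □

### A.2 Proof of Lemma 1

*Proof.* Let $C^*$ attain $OPT_T$. Then

$$4R^2\sum_{t=1}^TL(i_t,t)\;\le\;\sum_{t=1}^T\Phi_{W_t}(C_t^{i_t})\;\le\;b\sum_{t=1}^T\Phi_{W_t}(C^*)\;\le\;bW\cdot OPT_T.$$

The first inequality holds because $t\in W_t$. The second follows from Definition 2 and $OPT(W_t)\le\Phi_{W_t}(C^*)$. The third holds because each index lies in at most $W$ windows. □

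The lemma also covers experts run on shorter windows $V_t$ with $t\in V_t\subseteq W_t$: replace $W_t$ by $V_t$ in the display.

### A.3 Proof of Theorem 2

*Proof.* (a) Let $i_t$ maximize $L(i,t)$ over $i$. The ball of radius $\|x_t-c_t^{i_t}\|$ about $x_t$ contains every $c_t^i$, so it contains their average $\texttt{clust}(t)$. Thus $L(x_t,\texttt{clust}(t))\le L(i_t,t)$. The choice of $i_t$ also gives $-2\log\sum_ip_t(i)e^{-\frac12L(i,t)}\le L(i_t,t)$. Sum over $t$ and apply Lemma 1.

(b) Substitute Lemma 1 into Theorem 1. □

### A.4 Proof of Corollary 1

*Proof.* For Static-Expert and a constant sequence, the last sum in Theorem 2(b) is zero. For Fixed-Share and a sequence with $s$ switches, it equals

$$s\log\frac{n-1}{\alpha}+(T-1-s)\log\frac1{1-\alpha}=s\log(n-1)+(T-1)\big(H(\alpha')+D(\alpha'\|\alpha)\big),$$

where terms with coefficient zero are omitted. The third claim is Theorem 2(a). □

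The same two substitutions in Theorem 1 give the regret bounds [5, Theorems 2 and 3].

## B Additional Proofs

Nothing above depends on this appendix. It defines the starred quantities in Section 1 and, for completeness, proves the remaining regret bounds of [5], which our proof of (1) bypasses. These bounds, and the use of the posterior distribution to prove them, are due to Monteleoni and Jaakkola [11]. The key step is the familiar inequality behind the EM algorithm.

Let $T\ge2$. Unrolling (2) gives

$$e^{-L_T^{\log}(\Theta)}=\frac1n\sum_{i_1,\dots,i_T}\ \prod_{t=1}^Te^{-\frac12L(i_t,t)}\prod_{t=1}^{T-1}\theta_{i_ti_{t+1}}. \tag{3}$$

Let $\Theta^*$ minimize $L_T^{\log}(\Theta)$, and let $\alpha^*$ minimize $L_T^{\log}(\alpha)$. Let $Q$ be the distribution on sequences proportional to the summands of (3) at $\Theta^*$. Let $N_{ij}$ be the expected number of transitions from $i$ to $j$ under $Q$, and put $\rho_i^*=\sum_jN_{ij}/(T-1)$. We write $\Theta_i$ for row $i$ of $\Theta$, and again omit terms with coefficient zero.

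**Theorem 3.** *For all $\Theta$ and $\alpha$,*

$$\begin{aligned}
L_T^{\log}(\Theta)&\le L_T^{\log}(\Theta^*)+(T-1)\sum_i\rho_i^*D(\Theta_i^*\|\Theta_i),\\
L_T^{\log}(\alpha)&\le L_T^{\log}(\alpha^*)+(T-1)D(\alpha^*\|\alpha),\\
L_T^{\log}(\text{Learn-}\alpha)&\le L_T^{\log}(\alpha^*)+(T-1)\min_jD(\alpha^*\|\alpha_j)+\log m.
\end{aligned}$$

*Proof.* Restricting (3) to the support of $Q$ and applying Jensen's inequality,

$$L_T^{\log}(\Theta)-L_T^{\log}(\Theta^*)\le-\log\mathbb E_Q\prod_{t=1}^{T-1}\frac{\theta_{i_ti_{t+1}}}{\theta^*_{i_ti_{t+1}}}\le\sum_{i,j}N_{ij}\log\frac{\theta^*_{ij}}{\theta_{ij}}. \tag{4}$$

Choose a stochastic matrix $\hat\Theta$ with $N_{ij}=(T-1)\rho_i^*\hat\theta_{ij}$. At $\Theta=\hat\Theta$, the left side of (4) is nonnegative by optimality, and the right side is $-(T-1)\sum_i\rho_i^*D(\hat\Theta_i\|\Theta_i^*)$. Hence $\hat\Theta_i=\Theta_i^*$ whenever $\rho_i^*>0$, and (4) becomes the first bound.

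The derivation of (4) did not use optimality. We may therefore replace $\Theta^*$ by the Fixed-Share matrix of $\alpha^*$, redefining $Q$ and $N_{ij}$ accordingly. With $\hat\alpha=\sum_{i\ne j}N_{ij}/(T-1)$, this gives

$$L_T^{\log}(\alpha)-L_T^{\log}(\alpha^*)\le(T-1)\Big[\hat\alpha\log\frac{\alpha^*}{\alpha}+(1-\hat\alpha)\log\frac{1-\alpha^*}{1-\alpha}\Big].$$

Taking $\alpha=\hat\alpha$ forces $\hat\alpha=\alpha^*$ as before, which proves the second bound.

For Learn-$\alpha$, the definition of $p_t$ gives

$$\sum_ip_t(i)e^{-\frac12L(i,t)}=\frac{\sum_je^{-L_t^{\log}(\alpha_j)}}{\sum_je^{-L_{t-1}^{\log}(\alpha_j)}}.$$

The product over $t$ telescopes to $\frac1m\sum_je^{-L_T^{\log}(\alpha_j)}$. The log-loss of Learn-$\alpha$ is therefore at most $\min_jL_T^{\log}(\alpha_j)+\log m$, and the third bound follows from the second. □
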